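# The Sample Complexity of Finite-Range Geometric Causal Models: Polynomial on the Line, Exponential on the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric causal models let scientists use one observation of a dependent system to estimate the joint distribution of outcomes at $k$ sites after an intervention. The known nonparametric estimator waits for the intervention to occur by chance, which takes a sample exponential in $k$. We determine on which lattices $\mathbb Z^d$ this cost can always be avoided. We fix the causal graph, the finite observed alphabets, the range of the mechanisms and a per-site positivity constant. The noise and hidden variables are unrestricted.

For $d\ge2$ the cost can be unavoidable. We construct randomized experiments with 191 treatments, no spillover and nearest-neighbor noise in which, for infinitely many $k$, it takes order $191^k$ observed sites to tell whether one interventional probability is near 0 or near 1. For $d=1$ no such example exists. Every effect identified by do-calculus can be estimated from $n$ sites with total variation error $Ck^Cn^{-1/2+\delta}$, for any $\delta>0$. We also show that $C$ must grow with the alphabets, that $\delta$ cannot be zero, and that the bound fails if finite range is imposed only on distributions.

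## 1 Introduction

Suppose we want to rewrite a stretch of DNA and predict its whole activity profile. Or suppose we want to replant a district and predict its temperature map. In both cases the intervention is a long pattern that has probably never occurred, although each small piece of it has. Are the pieces enough?

Weinstein and Blei (2026) introduced *geometric causal models* (GCMs) for data of this kind. Their Proposition 7 gives a consistent estimator of the interventional distribution on any finite set of $k$ sites, assuming finite interference, positivity and identification by do-calculus. The estimator counts complete patterns on a window containing those sites. It comes with no rate, and a typical pattern takes exponentially long to appear.

There is reason to hope for more, because the same local mechanism acts at every site. But the model is nonparametric. Its noise can take arbitrarily many values, so counting parameters does not help.

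We show that the answer depends on the geometry. Throughout, the graph, observed alphabets, range and positivity constant stay fixed as $k$ grows. On the plane, we construct models in which no method does substantially better than waiting for the entire treatment pattern (Proposition 1). On the line, windows of length $O(\log k)$ approximately determine every identified effect on $k$ sites, and polynomially many observations suffice (Propositions 2 and 3). Three further examples limit improvements on the line (Proposition 5).

### 1.1 Related work

**Causal inference with symmetry.** The closest work is Weinstein and Blei (2026). Rabel and Runge (2026) develop a broader identification theory from symmetries, and set estimation aside. To our knowledge, no minimax bounds were known for joint effects in these models. Our Lemma 1 tracks relative errors through an identification formula, in the manner of Schulman and Srivastava (2016).

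**Learning long sequences from short windows.** Spectral methods learn hidden Markov models (Hsu et al., 2012) and finitely correlated states (Fanizza et al., 2023) at a cost polynomial in the sequence length. They assume a bounded memory dimension and a lower bound on certain singular values. Off-policy evaluation with hidden states uses mixing or coverage conditions (Hu and Wager, 2023; Zhang and Jiang, 2024). We need no bound on the hidden dimension and no condition on singular values. Finite dependence, a very strong form of mixing, is not by itself enough (Proposition 5c).

**Products of matrices.** Our proof on the line uses contracting norms (Rota and Strang, 1960) and Peetre's $K$-functional (Bergh and Löfström, 1976). Epperlein and Wirth (2023) conjectured a uniform polynomial bound on products from a family with joint spectral radius one. Colbrook and Stepaniants (2026) prove a uniform bound in each fixed dimension. Our Proposition 4 instead depends on the number of large singular values, whatever the dimension. Operator representations of finite-range processes, and the gap between those processes and finitely dependent ones, go back to Aaronson et al. (1989) and de Valk (1993).

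**Tilings and secret sharing.** Our examples use three classical devices: Wang tiles that count in binary (see Rothemund and Winfree, 2000), parity sharing along the edges of a graph (Chaum, 1988), and randomized group products (Kilian, 1988). Tilings also separate one dimension from two in the theory of cellular automata (Kari, 1994). Our additional difficulty is that a single tile set must serve for every $k$.

**Note on nomenclature.** *Sample size* means the number of sites observed in one realization. A model has *no spillover* if the outcome at a site depends on no other site's treatment. Its outcomes may still share noise.

## 2 A first look at joint effects

Consider three treatments on the line, $\vdash$, $\bullet$ and $\dashv$. Let $z_\omega$ be independent fair bits and let $\theta$ be an unknown bit. The three treatments produce the respective outcomes
$$
\theta+z_{\omega+1},\qquad z_\omega+z_{\omega+1},\qquad z_\omega \pmod 2 .
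$$
Under the intervention $\vdash\bullet\cdots\bullet\dashv$, the outcomes sum to $\theta$, while every proper subset of them is pure noise. Still, we need not wait for this pattern, because the short pattern $\vdash\dashv$ reveals $\theta$ too.

To remove the shortcut, a mechanism could check the length of the pattern. It can do so by drawing a random label at each site and revealing $\theta$ only if the labels read $1,2,\dots,j$. But then the signal appears with probability about $j^{-j}$, even under the intervention. Our result on the line shows that every attempt to hide an effect meets a similar obstacle.

On the plane, a check of length $j$ can be repeated in every row of a very tall rectangle. A fixed tile set can force the rectangle to be so tall that many checks succeed.

Section 3 defines the problem and Section 4 states the results. Proofs are in the appendix.

## 3 Background: Models and Risk

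We consider GCMs on $\Omega=\mathbb Z^d$ with the translation group. Fix a directed acyclic graph with variables $\mathbf x^1,\dots,\mathbf x^V$ in topological order. The observed variables $\mathbf x^{\rm obs}$ have fixed finite alphabets. Hidden variables and noise take values in arbitrary standard Borel spaces. The noise $\epsilon^v_\omega$ is independent across $v$ and i.i.d. across $\omega$.

**Assumption 1** (Range $r\ge1$). There are measurable functions $g^v$ such that
$$
x^v_\omega=g^v\big(x^{\mathrm{pa}(v)}_{\omega+[-r,r]^d},\ \epsilon^v_{\omega+[-r,r]^d}\big).
$$

**Assumption 2** (Positivity with constant $\kappa>0$). Every pattern on every finite $I\subset\Omega$ satisfies $\mathrm p(x_I^{\rm obs})\ge\kappa^{|I|}$.

These are quantitative forms of the finite interference and positivity conditions of Weinstein and Blei. Assumption 2 holds, for instance, if each observed variable is replaced by a uniform symbol with a fixed probability, independently at each site.

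Let $\mathfrak M_d$ be the class of all such models with a given graph, observed alphabets, $r$ and $\kappa$. We assume it is nonempty. The treatment $\mathbf a$ and outcome $\mathbf y$ are disjoint sets of observed variables. A *query* consists of a finite set $S$, an intervention $\mathbf a_\star$ and an event $E$. Its value is $\psi=\mathrm p(y_S\in E;\mathrm{do}(\mathbf a_\star))$.

**Definition 1** (Minimax risk).
$$
\mathrm{Risk}_d(n,k)=\sup_{\text{queries},\,|S|\le k}\ \ \inf_{|A|=n,\ \hat\psi}\ \ \sup_{\mathfrak M_d}\ \mathbb E\big|\hat\psi(x^{\rm obs}_A)-\psi\big| .
$$

The analyst knows the query and chooses the observed set $A$ in advance. Always answering $1/2$ has risk at most $1/2$. For lower bounds we use Le Cam's inequality: two models with query values $\psi_0,\psi_1$ force a risk of at least
$$
\tfrac12|\psi_1-\psi_0|\,\Big(1-\sup_{|A|=n}\mathrm{TV}\big(\mathrm p_0(x_A^{\rm obs}),\mathrm p_1(x_A^{\rm obs})\big)\Big). \tag{1}
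$$

## 4 Theory

### 4.1 The plane

The lower bound holds in a randomized experiment with no spillover.

**Proposition 1** (Exponential cost on the plane). *Let $d\ge2$. Take the graph $\mathbf a\to\mathbf y$ with 191 treatments, 8 outcomes, $r=1$ and $\kappa=1/(16\cdot191)$. For each $t\ge3$ and $k=t2^t$, there are two models in $\mathfrak M_d$ and a query with $|S|=k$ such that:*

1. *In both models the treatments are i.i.d. uniform and there is no spillover.*
2. *The query values satisfy $\psi_0\to0$ and $\psi_1\to1$ as $t\to\infty$.*
3. *On any $n$ sites, the observational distributions are within total variation $2n\cdot191^{-k}$. They are identical if $n<k$.*

*Hence $\mathrm{Risk}_d(n,k)\to1/2$ along these $k$ if $n=o(191^k)$, and along all $k$ if $n=o(191^{k/3})$.*

The proof is in Appendix A.1. The noise is finite for each $t$, with an alphabet that grows with $t$.

For these experiments the bound is sharp up to a factor $O(k)$. Observe $\lfloor n/k\rfloor$ well-separated translates of $S$, and average $191^k\,\mathbb I[a_S=a_{\star S},\,y_S\in E]$ over them. This estimate is unbiased, with variance at most $191^k/\lfloor n/k\rfloor$.

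### 4.2 The line

Let $\mathrm p_L$ be the vector of probabilities of the observed patterns on $L$ consecutive sites. We compare observational distributions by
$$
\Delta(\mathrm p,\mathrm p')^2=\sum_{L\ge1}2^{-L}\|\mathrm p_L-\mathrm p'_L\|_2^2 .
$$
This distance gives almost no weight to long windows. It nevertheless controls long interventions.

**Proposition 2** (Short windows determine long effects). *Let $d=1$, and assume the effect of $\mathbf a$ on $\mathbf y$ is identified by do-calculus. For every $\nu\in(0,1)$ there is a constant $C=C(\mathfrak M_1,\nu)$ such that any two models in $\mathfrak M_1$ satisfy*
$$
\mathrm{TV}\big(\mathrm p(y_S;\mathrm{do}(\mathbf a_\star)),\ \mathrm p'(y_S;\mathrm{do}(\mathbf a_\star))\big)\le C|S|^C\,\Delta(\mathrm p,\mathrm p')^\nu
$$
*for all finite $S$ and all $\mathbf a_\star$.*

The proof is in Appendix A.2. If two models agree on windows of length $L$, then $\Delta^2\le2^{1-L}$. So agreement on windows of length $O(\log(k/\varepsilon))$ fixes every $k$-site effect to within $\varepsilon$. On the plane, even agreement on every set of $k-1$ sites does not.

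**Proposition 3** (Polynomial cost on the line). *In the setting of Proposition 2, there is an estimator $\hat{\mathrm p}$ based on $x^{\rm obs}_{1:n}$ with the following property. For every $\delta>0$ there is $C=C(\mathfrak M_1,\delta)$ such that, in every model of $\mathfrak M_1$,*
$$
\mathbb E\ \sup_{S\neq\emptyset,\ \mathbf a_\star}|S|^{-C}\,\mathrm{TV}\big(\hat{\mathrm p}(y_S;\mathrm{do}(\mathbf a_\star)),\ \mathrm p(y_S;\mathrm{do}(\mathbf a_\star))\big)\le Cn^{-1/2+\delta}.
$$
*In particular, $\mathrm{Risk}_1(n,k)\le Ck^Cn^{-1/2+\delta}$.*

The proof is in Appendix A.3. The estimator fits one model to the short-window frequencies and reads all effects from it. The result allows hidden confounders, so it covers the back-door and front-door graphs.

Behind both results is a bound on products of linear maps. Let $M_{a,y}$ be finitely many linear maps on a finite-dimensional Euclidean space with norm $|\cdot|$. For a seminorm $\varphi$, define another seminorm by
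$$
(\mathcal T\varphi)(x)=\max_a\sum_y\varphi(M_{a,y}x).
$$

**Proposition 4** (Dimension-free growth bound). *Let $B,m\ge1$. Assume that*

1. *$\mathcal T\varphi_0\le\varphi_0$ for some norm $\varphi_0$,*
2. *$\mathcal T|\cdot|\le B|\cdot|$, and*
3. *$\mathcal T|\cdot|\le\frac12|\cdot|$ on a subspace of codimension at most $m$.*

*Put $N=\lceil8mB^2\rceil$. Then for all $k\ge1$, all $a_1,\dots,a_k$ and all $x$,*
$$
\sum_{y_1,\dots,y_k}|M_{a_k,y_k}\cdots M_{a_1,y_1}x|\le6(8BN^2k)^N|x| .
$$

The proof is in Appendix A.4. The bound does not depend on how far $\varphi_0$ is from the Euclidean norm. This lets us make an arbitrarily ill-conditioned change of coordinates in the proof of Proposition 2.

### 4.3 Limits on the line

**Proposition 5** (Proposition 3 cannot be much improved). *Let $d=1$ and $r=1$, with the graph $\mathbf a\to\mathbf y$.*

**(a)** *The degree must grow with the alphabets. For a prime $m$, take 3 treatments, $m(m-1)$ outcomes and $\kappa=1/(6m(m-1))$. There is $c_m>0$ such that $\mathrm{Risk}_1(n,k+2)\ge c_m$ whenever $k\ge m$ and $n\le k^{m-1}$.*

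**(b)** *We cannot take $\delta=0$. With binary treatments and outcomes and $\kappa=1/8$,*
$$
\mathrm{Risk}_1(n,k)\ge\tfrac1{14}\sqrt{2^k/n}\qquad\text{for }k\ge2,\ n\ge2^kk^{2k}.
$$

**(c)** *Structural equations are needed. In the setting of (b), with i.i.d. fair treatments, replace Assumption 1 by two of its consequences for the equivariant kernel $\mathrm p(\mathbf y\mid\mathbf a)$: the law of $y_I$ depends only on treatments within distance 1 of $I$, and outcomes on sets more than 2 apart are independent given $\mathbf a$. Then the minimax risk is at least $1/14$ for $k\ge2$ and $n\le2^k$.*

The proof is in Appendix A.5. By part (b), the worst-case constant in a root-$n$ asymptotic analysis is exponential in $k$ even on the line. Such an analysis would therefore miss the difference between the line and the plane.

## 5 Discussion

The exponential cost of counting patterns can always be removed on the line, and sometimes cannot be removed on any higher-dimensional lattice. The improvement on the line comes from generating the data locally from i.i.d. noise. By Proposition 5c, the finite dependence this produces does not suffice.

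**Limitations and assumptions.** The observed alphabets are finite, and the estimator knows $r$ and $\kappa$. Our value of $C$ is very large, and we do not give an efficient fitting algorithm. The planar bound is a worst case for a joint event. It does not apply to averages of single-site effects.

**Outlook.** The symmetry group of DNA contains the translations of the line. Proposition 3 therefore applies to discretized genomic tracks that satisfy our two assumptions. We do not know whether the polynomial bound extends to trees, or which natural restrictions on the noise restore it on the plane.

## A Proofs

### A.1 Proof of Proposition 1

We take $d=2$. For $d>2$, run independent copies in parallel planes, and the argument is unchanged.

**Treatments.** A treatment is a tile described by ten bits $(\mathsf L,\mathsf R,\mathsf B,\mathsf T,b,c,u,v,m,s)$, subject to
$$
\begin{aligned}
\mathsf L=1&\Rightarrow c=v=1, &\qquad \mathsf B=1&\Rightarrow b=0,\ u=1,\\
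\mathsf R=1&\Rightarrow \mathsf T=bc,\ m=uv, &\qquad m=1&\Rightarrow s=b .
\end{aligned}
$$
There are 150 tiles with $\mathsf R=0$ and 41 with $\mathsf R=1$. Each side of a tile is blank or colored:

| Side | Blank if | Color otherwise |
|---|---|---|
| left | $\mathsf L=1$ | $(\mathsf B,\mathsf T,c,v,m)$ |
| right | $\mathsf R=1$ | $(\mathsf B,\mathsf T,bc,v(1-u),m)$ |
| bottom | $\mathsf B=1$ | $(\mathsf L,\mathsf R,b,u,s)$ |
| top | $\mathsf T=1$ | $(\mathsf L,\mathsf R,b\oplus c,u(1-v),s)$ |

Two adjacent sites are *linked* if their facing sides are colored and the colors agree. A *patch* is a finite connected component of the link graph in which every colored side is linked.

*Claim.* Every patch is a rectangle of some width $t'\ge1$ and height $2^{t'}$. For each $t'$ there is exactly one patch up to translation. In each of its rows, the bits $s$ spell $t'-1$ in binary, with the lowest digit on the left.

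To see this, follow links horizontally from any site of a patch. We obtain a row on which $(\mathsf B,\mathsf T)$ is constant, with $\mathsf L=1$ exactly at its left end and $\mathsf R=1$ exactly at its right end. If $\mathsf T=0$, the sites above belong to the patch and have the same flags $(\mathsf L,\mathsf R)$. They therefore form a row of the same extent. The same holds downward, so the patch is a rectangle.

Index its sites by $(i,h)$, starting from $(0,0)$ at the bottom left. The bits $b$ form a binary counter with carries $c$, so row $h$ spells $h$. The rule $\mathsf T=bc$ ends the rectangle at the first overflow, giving height $2^{t'}$. By induction, $u=\mathbb I[h\le i]$ and $v=\mathbb I[i\le h]$. Hence $m=1$ exactly on row $t'-1$, where $s$ copies $b$. Finally, $s$ is constant in each column. These formulas determine every tile, and they do define a patch. This proves the claim.

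**Outcomes.** Let $j=\lceil\log_2t\rceil$, so that $2\le j<t$ and $t-1<2^j$. Let $\sigma_0,\dots,\sigma_{j-1}$ be the binary digits of $t-1$.

For each lattice edge and each color, draw fair bits $\zeta,\xi,\gamma^1,\dots,\gamma^{j-1}$. For each site, draw two private fair bits and a label. The label is *off* with probability $1/2$ and otherwise uniform on $\{0,\dots,j-1\}$. All draws are independent. Edge bits are stored in the noise of the left or lower endpoint, so the range is 1.

On each side, a site reads the bits indexed by that edge and by the color of its own tile there. On a blank side it reads zeros. We mark sides by arrows. Two sites read a common bit only if they are linked.

A site with label $i$ is *active* if $s=\sigma_i$, $\mathsf B=\mathsf R=0$ and $\mathsf L=\mathbb I[i=0]$. In model $\theta\in\{0,1\}$, the outcome has three tracks, computed modulo 2:
$$
\begin{aligned}
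y^1&=\zeta_\leftarrow+\zeta_\rightarrow+\zeta_\downarrow+\zeta_\uparrow+\mathsf{LB}\,(\xi_\uparrow+\theta),\\
y^2&=\xi_\downarrow+\xi_\uparrow &&\text{if }\mathsf L=1,\ \mathsf B=\mathsf T=0,\\
y^3&=\gamma^i_\leftarrow+\gamma^{i+1}_\rightarrow &&\text{if the site is active with label }i.
\end{aligned}
$$
Here $\gamma^0_\leftarrow$ means $\xi_\downarrow$, and $\gamma^j_\rightarrow$ means 0. When the condition for $y^2$ or $y^3$ fails, that track outputs its own private bit. Treatments are i.i.d. uniform, so item 1 holds.

**Linear relations.** Condition on all treatments and labels. Each outcome coordinate is now an affine function of fair bits. Call a nonempty finite set $J$ of outcome coordinates a *relation* if all noise bits cancel in its sum. The law of $y_A$ is uniform on the affine subspace determined by the relations inside $A$ and their sums.

Call $j$ consecutive linked active sites with labels $0,\dots,j-1$, from left to right, a *probe*. Every relation $J$ has two properties.

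*(i) The sites of its track-1 coordinates form a union of patches.* Indeed, each bit $\zeta$ can be canceled only by track 1 of a linked neighbor.

*(ii) It contains track 3 of a probe.* Suppose $J$ contains a track-3 coordinate. That site must be active, and canceling the bits $\gamma$ in both directions forces a whole probe.

Suppose instead that $J$ contains none. Consider its track-2 sites, which must have $\mathsf L=1$ and $\mathsf B=\mathsf T=0$, together with the bottom left corners of the patches in (i). This set is nonempty, so we can take a highest site in it. Its bit $\xi_\uparrow$ occurs once at that site, and can otherwise occur only in track 2 or 3 of the site above. Neither coordinate is in $J$, which is a contradiction.

**Positivity.** With probability $2^{-|I|}$, all labels in $I$ are off. By (ii), $y_I$ is then uniform given the treatments. Hence $\mathrm p(a_I,y_I)\ge(191\cdot2\cdot8)^{-|I|}$.

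**The models are hard to distinguish.** Suppose the sum of a relation $J$ inside $A$ involves $\theta$. By (i), $J$ contains track 1 of a patch $P\subseteq A$. No site outside $P$ reads a bit that is read in $P$. So the part of $J$ in $P$ is itself a relation, and by (ii) $P$ contains a probe.

That probe starts in the left column of $P$ and matches the lowest $j$ digits of $t'-1$ to those of $t-1$. Since $t-1<2^j$, the width of $P$ is $t'\ge t$.

The two conditional laws of $y_A$ therefore agree unless $A$ contains a patch of width at least $t$. This is impossible if $n<k$. In general its probability is at most
$$
n\sum_{t'\ge t}191^{-t'2^{t'}}\le2n\cdot191^{-k}.
$$
This proves item 3.

**The effects differ.** Let $S$ be the $t\times2^t$ rectangle, and let $\mathbf a_\star$ equal the patch on $S$. For $1\le h<2^t$, put
$$
Z_h=\sum_{\omega\in S}y^1_\omega+\sum_{h'=1}^{h-1}y^2_{(0,h')}+\sum_{i=0}^{j-1}y^3_{(i,h)}\pmod 2.
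$$
The first two sums add up to $\theta$ plus the bit $\xi_\downarrow$ of site $(0,h)$.

With probability $\pi=(2j)^{-j}$, independently across rows, the first $j$ sites of row $h$ form a probe. In that case $Z_h=\theta$. Otherwise $Z_h$ contains an uncanceled private bit or bit $\gamma$ from row $h$, which occurs in no other $Z_{h'}$. Thus the $Z_h$ are independent, and each equals $\theta$ with probability $(1+\pi)/2$.

Let $E$ be the event that their majority is 1. Hoeffding's inequality gives
$$
\max(\psi_0,\,1-\psi_1)\le\exp\big(-(2^t-1)\pi^2/2\big).
$$
This tends to zero because $\log(1/\pi)=O(\log t\,\log\log t)$, which proves item 2.

The risk bounds follow from (1), since consecutive values of $t2^t$ differ by a factor of at most 3. ∎

### A.2 Proof of Proposition 2

Put $\bar r=Vr$. We begin with a crude bound for a single window, using the finite reduction of Weinstein and Blei.

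**Lemma 1.** *Let $S$ be finite and $I=S+[-\bar r,\bar r]$. There is a constant $c$, depending only on the graph and the identified effect, such that every pattern $y_S$ satisfies*
$$
|\mathrm p(y_S;\mathrm{do}(\mathbf a_\star))-\mathrm p'(y_S;\mathrm{do}(\mathbf a_\star))|\le c\,\kappa^{-|I|}\max_{x_I}|\mathrm p(x^{\rm obs}_I)-\mathrm p'(x^{\rm obs}_I)| .
$$

*Proof.* Restrict $\mathbf x^v$ to the sites within distance $(V-v)r$ of $S$. These restrictions form an ordinary structural causal model with the same graph and the same effect on $y_S$. Its observational law is a marginal of $\mathrm p(x_I^{\rm obs})$.

By Shpitser and Pearl (2006), an identified effect is obtained from a positive observational law by a fixed finite sequence of marginalizations, products and quotients. We track the largest absolute log-ratio between the two models through these operations. Assumption 2 bounds it initially by $\kappa^{-|I|}\max|\mathrm p-\mathrm p'|$. Marginalization does not increase it, and a product or quotient at most adds two such bounds. Finally, $|u-u'|\le|\log u-\log u'|$ on $(0,1]$. ∎

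**Step 1: Blocks.** Let $h=2\bar r$. Write $a_i$ and $u_i$ for the imposed treatments and for all the noise on $[ih,(i+1)h)$. Write $y_i$ for the outcomes on $[ih-\bar r,ih+\bar r)$. Composing the mechanisms gives
$$
y_i=f(a_{i-1},a_i,u_{i-1},u_i),\qquad u_i\overset{iid}\sim\mu .
$$
Let $\mathcal A$ and $\mathcal Y$ be the finite block alphabets, and let $s=|\mathcal A||\mathcal Y|$.

Fix $a_0$. For a word $w=(a_1,y_1)\cdots(a_\ell,y_\ell)$, let $F(w)$ be the difference between the two models' probabilities of $y_{1:\ell}$ under the intervention $a_{0:\ell}$. Lemma 1 gives $|F(w)|\le c\gamma^{\ell+1}\Delta$, where $\gamma=(\sqrt2/\kappa)^h$. With $z=1/(2\gamma s)$, it follows that
$$
D^2:=\sum_wz^{2|w|}F(w)^2\le2c^2\gamma^2\Delta^2. \tag{2}
$$

Since $\Delta\le\sqrt2$, it suffices to treat exponents $\nu=1-2^{-i}$ with $i\ge1$. We will show that for all $a_{1:k}$,
$$
\sum_{y_{1:k}}|F(w)|\le Ck^CD^\nu, \tag{3}
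$$
where $C$ depends only on $|\mathcal A|$, $|\mathcal Y|$, $z$ and $\nu$.

**Step 2: Linear maps.** We prove (3) for any two systems in which $\mu$ has finite support and the $y_i$ are drawn conditionally independently from a kernel $W(y_i\mid a_{i-1},a_i,u_{i-1},u_i)$.

This case is enough. Average $\mathbb I[f=y]$ over an increasing, generating sequence of finite partitions of the noise space. The resulting kernels converge in $L^1(\mu\otimes\mu)$ by martingale convergence, so each $F(w)$ converges. Then $D$ converges by dominated convergence.

For one system, consider functions on $\mathcal A\times\operatorname{supp}\mu$, with the $L^2$ inner product of counting measure times $\mu$. Define
$$
(M_{a,y}x)(a',u')=\mathbb I[a'=a]\sum_{b,u}\mu(u)\,W(y\mid b,a,u,u')\,x(b,u).
$$
Because $\sum_yW=1$, we have $\sum_y\|M_{a,y}x\|_{L^1}\le\|x\|_{L^1}$. For the same reason, the squared Hilbert–Schmidt norms of the $M_{a,y}$ sum to at most $|\mathcal A|^2$.

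Now take the direct sum of the two systems, keeping the same notation. Write $\|M\|_p$ for the $\ell^p$ norm of the singular values of $M$. Then
$$
\mathcal T\|\cdot\|_{L^1}\le\|\cdot\|_{L^1},\qquad \sum_{a,y}\|M_{a,y}\|_2^2\le\frac1{2z^2},\qquad F(w)=\langle\alpha,M_w\beta\rangle . \tag{4}
$$
Here $M_w=M_{a_\ell,y_\ell}\cdots M_{a_1,y_1}$ and $\alpha=(1,-1)$. The vector $\beta$ is $\mathbb I[b=a_0]$ in both summands. So $|\alpha|^2=2|\mathcal A|$ and $|\beta|^2=2$.

**Step 3: Coordinates in which $\beta$ is small.** For $\eta>0$, define a symmetric positive definite map $G$ by
$$
|Gx|^2=\sum_wz^{2|w|}\big(\langle\alpha,M_wx\rangle^2+\eta|M_wx|^2\big).
$$
The series converges, because (4) gives $\sum_{|w|=\ell}z^{2\ell}|M_wx|^2\le2^{-\ell}|x|^2$. We have
$$
|G^{-1}\alpha|\le1,\qquad \|GM_{a,y}G^{-1}\|_\infty\le1/z,\qquad |G\beta|^2\le D^2+4\eta. \tag{5}
$$
The first bound comes from keeping only the empty word in the series. The second comes from keeping only the words that begin with $(a,y)$. The third is the case $x=\beta$.

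**Step 4: Interpolation.** Conjugating by $G$ may create many large singular values. We show that conjugating by $G^\nu$ does not.

For $M=M_{a,y}$, put $M^{(i)}=G^{1-2^{-i}}MG^{-(1-2^{-i})}$ and $M^{(\infty)}=GMG^{-1}$. We claim that
$$
\|M^{(i)}\|_p\le1/z\qquad\text{for }p=2^{i+1}. \tag{6}
$$
For $i=0$ this follows from (4). For the inductive step, let $Q=G^{2^{-i-1}}$. Then $M^{(i+1)}=Q^{-1}M^{(\infty)}Q=QM^{(i)}Q^{-1}$, and so
$$
M^{(i+1)}M^{(i+1)\top}=Q^{-1}\big(M^{(\infty)}M^{(i)\top}\big)Q .
$$
Weyl's (1949) inequality states that the eigenvalues of any matrix $X$ satisfy $\sum|\lambda(X)|^p\le\|X\|_p^p$. Therefore
$$
\|M^{(i+1)}\|_{2p}^2\le\|M^{(\infty)}\|_\infty\|M^{(i)}\|_p\le z^{-2},
$$
which proves (6).

**Step 5: Growth.** Apply Proposition 4 to the maps $G^\nu M_{a,y}G^{-\nu}$. Condition 1 holds with $\varphi_0(x)=\|G^{-\nu}x\|_{L^1}$. Condition 2 holds with $B=|\mathcal Y|/z$. By (6), each map has at most $(2B)^p$ singular values above $1/(2|\mathcal Y|)$. So condition 3 holds with $m=s(2B)^p$. We obtain
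$$
\sum_{y_{1:k}}|F(w)|\le6(8BN^2k)^N\,|G^{-\nu}\alpha|\,|G^\nu\beta| .
$$
Hölder's inequality in an eigenbasis of $G$, together with (5), gives
$$
|G^{-\nu}\alpha|\le|\alpha|^{1-\nu},\qquad |G^\nu\beta|\le|\beta|^{1-\nu}(D^2+4\eta)^{\nu/2}.
$$
Letting $\eta\to0$ proves (3).

**Step 6: General sets.** Split $S$ into clusters at every gap larger than $2\bar r$. Under either model, outcomes on different clusters are independent after the intervention. After a translation, a cluster with $k'$ sites fits in $k'$ consecutive blocks. Apply (2) and (3) to each cluster, taking $C\ge1$, and add the total variation distances. ∎

### A.3 Proof of Proposition 3

For $L\le n/2$, let $\tilde{\mathrm p}_L$ be the empirical distribution of the $n-L+1$ observed windows of length $L$. For $L>n/2$, put $\tilde{\mathrm p}_L=0$.

Each window is independent of all but at most $2(L+2\bar r)$ windows. For any two windows, the covariances of their pattern indicators sum over patterns to at most 1. Hence
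$$
\mathbb E\|\tilde{\mathrm p}_L-\mathrm p_L\|_2^2\le4(L+2\bar r)/n .
$$
This also holds for $L>n/2$, where the left side is at most 1. Summing gives $\mathbb E\Delta(\tilde{\mathrm p},\mathrm p)^2\le8(\bar r+1)/n$.

For each of the finitely many possible datasets, choose a model in $\mathfrak M_1$ whose law $\hat{\mathrm p}$ minimizes $\Delta(\tilde{\mathrm p},\cdot)$ to within $n^{-1/2}$. Report the effects of that model. By the triangle inequality,
$$
\Delta(\hat{\mathrm p},\mathrm p)\le2\Delta(\tilde{\mathrm p},\mathrm p)+n^{-1/2}.
$$
Now apply Proposition 2 with $\nu\ge1-2\delta$, followed by Jensen's inequality. ∎

### A.4 Proof of Proposition 4

We move the contracting norm toward the Euclidean norm in steps, giving up a little contraction each time. Write $\chi=\mathcal T|\cdot|$.

**One step.** Suppose a norm $\varphi$ satisfies $|\cdot|\le\varphi\le\Lambda|\cdot|$ and $\mathcal T\varphi\le\rho\varphi$, with $\Lambda>2$ and $\rho\ge1$. Put
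$$
\tau=(\Lambda/2)^{1/N},\qquad \varepsilon=2BN/\tau .
$$
We claim that some norm $\varphi'$ satisfies $|\cdot|\le\varphi'\le\frac34\Lambda|\cdot|$ and $\mathcal T\varphi'\le(\rho+\varepsilon)\varphi'$.

For $t\in\{1,\tau,\dots,\tau^{N-1}\}$, define
$$
K_t(x)=\min_u\{\varphi(x-u)+t|u|\}.
$$
This is a norm, and $|\cdot|\le K_t\le\min(\varphi,t|\cdot|)$. So $(\varphi+K_t)/2$ lies between $|\cdot|$ and $\frac34\Lambda|\cdot|$.

Suppose that none of these $N$ candidates works. We have $\mathcal T(\varphi+K_t)\le\rho\varphi+\mathcal TK_t$. So for each $t$ there is an $x$ with
$$
\mathcal TK_t(x)>\rho K_t(x)+\varepsilon\varphi(x).
$$
Let $u$ attain the minimum in $K_t(x)$. Since $\mathcal TK_t(x)\le\rho\varphi(x-u)+t\chi(u)$, we get
$$
t\chi(u)>\rho t|u|+\varepsilon\varphi(x). \tag{7}
$$
Thus $u\ne0$. The unit vector $e_t=u/|u|$ has three properties.

- First, $\chi(e_t)>1$, directly from (7).
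- Second, $\varphi(e_t)\le t\tau/N$. Indeed, $\varphi(x-u)\le K_t(x)\le\varphi(x)$ gives $\varphi(u)\le2\varphi(x)$, while (7) gives $\varphi(x)<tB|u|/\varepsilon$.
- Third, $t|\langle e_t,v\rangle|\le\varphi(v)$ for all $v$. Indeed, minimality of $u$ gives $t(|u|-|u-\lambda v|)\le|\lambda|\varphi(v)$, and we let $\lambda\to0$ from both sides.

For $t'>t$ in our list, the last two properties give
$$
|\langle e_{t'},e_t\rangle|\le\varphi(e_t)/t'\le1/N .
$$
So the Gram matrix of the $N$ vectors has operator norm at most 2.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the subspace in condition 3. Its rank is at most $m$, so $\sum_t|\Pi e_t|^2\le2m$. On the other hand, $1<\chi(e_t)\le B|\Pi e_t|+\frac12$, so every $|\Pi e_t|$ exceeds $1/(2B)$. Together these give $N<8mB^2$, a contradiction. This proves the claim.

**Iteration.** Let $\Lambda_i=2(8BN^2k)^N(4/3)^i$. After rescaling, $|\cdot|\le\varphi_0\le\Lambda_i|\cdot|$ for some finite $i$. Apply the claim at $\Lambda_i,\Lambda_{i-1},\dots,\Lambda_1$, starting with $\rho=1$. The total increase in $\rho$ is at most
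$$
\frac1{4Nk}\sum_{i\ge1}(3/4)^{i/N}\le\frac1{4k\ln(4/3)}\le\frac1k .
$$
We end with a norm satisfying $|\cdot|\le\varphi\le\Lambda_0|\cdot|$ and $\mathcal T\varphi\le(1+1/k)\varphi$. The sum in the proposition is then at most $(1+1/k)^k\varphi(x)\le3\Lambda_0|x|$. ∎

### A.5 Proof of Proposition 5

In all three parts the treatments are i.i.d. uniform.

**Part (a).** Let $\Gamma$ be the group of affine bijections of $\mathbb F_m$, composed from left to right. In model $\theta\in\{0,1\}$, draw independently at each site:

- $z_\omega$, uniform on $\Gamma$;
- $g_\omega$, equal to the *jump* $x\mapsto x+1$ with probability $\theta/k$, and to the identity otherwise;
- $h_\omega$, uniform on the stabilizer of $0$;
- $h'_\omega$, uniform on the stabilizer of $-1$ or on $\Gamma$, according to a fair coin.

The treatments $\vdash,\bullet,\dashv$ produce the respective outcomes
$$
h_\omega z_{\omega+1},\qquad z_\omega^{-1}g_\omega z_{\omega+1},\qquad z_\omega^{-1}h'_\omega .
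$$

Given the treatments, split an observed set into maximal runs in which neighbors share a variable $z$. Different runs are independent. Unless a run is a complete bracket $\vdash\bullet^\ell\dashv$, it has an unshared $z$ at one end, and its outcomes are uniform.

In a complete bracket, the outcomes are uniform given their product $hgh'$. Here $g$ is translation by the number $J$ of jumps. If every coin in $I$ selects $\Gamma$, then $y_I$ is uniform, which gives the stated $\kappa$.

The group $\Gamma$ is 2-transitive. So the two stabilizers have just two double cosets: the maps that send $0$ to $-1$, and the rest. The law of $hgh'$ therefore depends on $J$ only through whether $J\equiv-1\pmod m$.

We can thus couple the two models to agree unless some observed bracket has at least $m-1$ jumps. For $n\le k^{m-1}$, this event has probability at most
$$
n\sum_{\ell}3^{-\ell-2}\binom{\ell}{m-1}k^{1-m}=\frac{n\,k^{1-m}}{3\cdot2^m}\le\frac1{12}.
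$$

Now intervene with $\vdash\bullet^k\dashv$, and let $E$ be the event that the product of the outcomes sends $0$ to $-1$. Then
$$
\psi_1-\psi_0\ge\tfrac12\Pr[\mathrm{Binomial}(k,1/k)=m-1].
$$
This is positive for $k\ge m$ and has a positive limit as $k\to\infty$. Apply (1).

**Parts (b) and (c).** Occurrences of the word $01^{k-1}$ in $\mathbf a$ cannot overlap. For $0\le\beta\le1/2$, define an equivariant kernel by
$$
\mathrm p_\beta(y_I\mid\mathbf a)=2^{-|I|}\prod_{O\subseteq I}\Big(1+\beta(-1)^{\sum_{\omega\in O}y_\omega}\Big),
$$
where $O$ ranges over these occurrences. This kernel satisfies positivity with $\kappa=1/8$. It also satisfies both conditions in (c), because each occurrence is an interval.

On $n$ sites, the expected number of occurrences is at most $n2^{-k}$. So $\mathrm{KL}(\mathrm p_\beta\|\mathrm p_0)\le n2^{-k}\beta^2$. Under the intervention $01^{k-1}$, the two probabilities of even parity differ by $\beta/2$. By Pinsker's inequality and (1), any class containing both models has risk at least
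$$
\frac\beta4\Big(1-\sqrt{n2^{-k}\beta^2/2}\Big). \tag{8}
$$
Taking $\beta=1/2$ proves (c).

For (b), take $\beta=\sqrt{2^k/n}\le k^{-k}$, so that (8) is at least $\beta/14$. It remains to show that $\mathrm p_\beta$ has structural equations of range 1 whenever $0\le\beta\le k^{-k}$.

At each site, draw a uniform label in $\{1,\dots,k\}$ and fair bits $z^1_\omega,\dots,z^{k-1}_\omega$. Set $z^0_\omega=0$, and draw a bit $z^k_\omega$ with $\mathbb E(-1)^{z^k_\omega}=k^k\beta$. If the label is $i$ and $a_\omega$ is the $i$th letter of $01^{k-1}$, output $z^{i-1}_\omega+z^i_{\omega+1}$ modulo 2. Otherwise output a private fair bit.

The fair bits cancel in a sum of outcomes exactly when its sites form a union of occurrences, each labeled $1,\dots,k$. Each occurrence has these labels with probability $k^{-k}$, independently of the others. Hence, given $\mathbf a$, the mean of $(-1)^{\sum_{\omega\in J}y_\omega}$ is $\beta^\ell$ if $J$ is a union of $\ell$ occurrences, and zero otherwise. These are the Fourier coefficients of $\mathrm p_\beta$. ∎
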